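# Polynomial-time learning of local pushdown automata from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic pushdown automaton is called *local* if every letter has a fixed effect on the stack, and the next letter is drawn from a distribution that depends on the previous letter and the top stack symbol. Local automata generate the probabilistic very simple and right-unique simple languages, Markov chains combined with nested brackets, and the transition sequences of arbitrary probabilistic pushdown automata.

We show that local automata are learnable in total variation distance from random positive examples. The time is polynomial in the size of the alphabet, the length of the longest pushed word, the expected sentence length, $1/\varepsilon$ and $1/\delta$. The learner is not told which letters push and which pop, asks no queries, and needs no lower bound or separation condition on the probabilities. We also show that finding a local automaton with the target's bound on pushed words is NP-hard. If the stack need not be emptied, or if there are two stacks, learning is as hard as learning parity with noise.

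*Keywords:* Pushdown automata; Very simple grammars; Learning from positive data; Polynomial-time learning

## 1. Introduction

Dependence on the last few letters of a string can be learned from positive data by counting [6]. Nested dependence is much harder, because a string does not show which of its letters belong together. One would like a class of models that combines the two and can still be learned in polynomial time from sample strings alone.

Yokomori [14] took an early step with the *very simple grammars*, in which each letter begins exactly one rule. Each letter then changes the stack height by a fixed amount, and each example gives a linear equation in these amounts. His algorithm searches through the integer solutions of the equations. Its time bound has the alphabet size $|\Sigma|$ in the exponent, and he asked whether this can be avoided. Yoshinaka [15] extended the approach to right-unique simple grammars, again treating $|\Sigma|$ as a constant. A constant alphabet, however, leaves only polynomially many possibilities for the height changes. The real problem is to discover the nesting when there are exponentially many.

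For randomly drawn examples, efficient algorithms are known for several classes of automata and grammars [3,5,12]. Their bounds involve extra parameters, which measure how well states or nonterminals can be told apart and which may be exponentially small. Some restriction appears unavoidable even for finite automata [8].

This paper considers a purely structural restriction. A *local* pushdown automaton is a Markov chain with a stack. Each letter pops a fixed number of symbols and pushes a fixed word. The distribution of the next letter depends arbitrarily on the last letter and the top of the stack. The stack operations and the probabilities are all unknown.

We prove that this whole class is learnable from random positive examples in polynomial time, including the dependence on $|\Sigma|$. The same holds when "the last letter" is replaced by "the last $j$ letters" for a fixed $j$. In particular, every probabilistic pushdown automaton that accepts by empty stack has a learnable distribution of computations, even if the transitions are reported only by meaningless names.

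Our algorithm keeps Yokomori's equations but never chooses a solution of them. It compares substrings *modulo* the equations, which gives each substring a *type*. It begins by trusting that every type connects a push with a moment at which the pushed symbol is on top, and it discards the types that fail a statistical test. The main step of the proof is a sum-of-squares identity. It shows that once all the tests are passed, the remaining wrong types do almost no harm.

The learning criterion differs from that of [14]: the examples are random and the result is approximate. We do not claim to settle Yokomori's question for exact identification from arbitrary presentations.

## 2. Definitions

### 2.1. Basic definitions and notations

Let $\Sigma$ be a finite alphabet. The length of a string $u$ is $|u|$, and the empty string is $\lambda$. The Parikh vector $\psi(u)\in\mathbb Q^\Sigma$ lists the number of occurrences of each letter in $u$.

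Let $\#$ be a new symbol, $\Sigma_\#=\Sigma\cup\{\#\}$ and $n=|\Sigma_\#|$. A sentence $w=w_1\cdots w_m$ is padded with $w_0=w_{m+1}=\#$. Its *times* are $0,\ldots,m$, and its *prefixes* are the strings $w_0\cdots w_t$ for times $t$. Sums and events indexed by $s$ or $t$ refer only to times of the sentence.

We write $\mathbf 1[\cdot]$ for an indicator. The total variation distance of two distributions is
$$d(P,Q)=\sum_x\max\{P(x)-Q(x),0\}.$$

### 2.2. Polynomial-time learning from positive data

We use the model of Kearns et al. [8], with the expected length as a parameter as in [5]. The learner receives $\Sigma$, bounds on the size and the expected sentence length of the target, and numbers $\varepsilon,\delta\in(0,1)$. It may draw independent sentences from the target distribution $P$. With probability at least $1-\delta$, it must output a generator $H$ with $d(P,H)\le\varepsilon$. A run of $H$ that produces no sentence counts as an additional outcome.

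A class is *polynomial-time learnable from positive data* if this can be done with a number of examples polynomial in $|\Sigma|$, the two bounds, $1/\varepsilon$ and $1/\delta$, and in time polynomial in these quantities and the total length of the examples.

## 3. Local pushdown automata

A *local pushdown automaton* (LPA) $M$ over $\Sigma$ consists of:

- a stack alphabet $\Gamma$ and an initial word $\gamma_0\in\Gamma^+$;
- for each $a\in\Sigma$, an integer $k(a)\ge0$ and a word $\gamma(a)\in\Gamma^*$;
- for each $b\in\Sigma_\#$ and $X\in\Gamma$, a distribution $p(\cdot\mid b,X)$ on $\Sigma$.

Stacks are written with the top on the right. Let $\bot$ be a new bottom symbol, and put $\gamma(\#)=\bot\gamma_0$ and $p(\#\mid b,\bot)=1$.

A run starts with $w_0=\#$ and the stack $\sigma_0=\gamma(\#)$. At time $t$, with $X$ on top of $\sigma_t$, the letter $w_{t+1}$ is drawn from $p(\cdot\mid w_t,X)$. If it is $\#$, the run ends with the sentence $w_1\cdots w_t$. Otherwise $\sigma_{t+1}$ is obtained by popping $k(w_{t+1})$ symbols and pushing $\gamma(w_{t+1})$. The *width* of $M$ is the greatest length among $\gamma_0$ and the words $\gamma(a)$, $a\in\Sigma$.

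**[Convention]** With probability one, the run ends and $\bot$ is never popped.

**Example 1.** (i) A simple grammar is *right-unique* if $\alpha=\beta$ whenever $A\to a\alpha$ and $B\to a\beta$ are rules [15]. Very simple grammars are a special case. Given rule probabilities, such a grammar is an LPA in which $k(a)=1$ and $\gamma(a)$ is the reversal of $\alpha$.

(ii) Let opening brackets push their own names, let closing brackets pop one symbol, and let a final letter pop $\gamma_0$. The other letters leave the stack alone. This gives Dyck languages with text between the brackets, where each letter depends both on its predecessor and on the innermost open bracket.

(iii) Take any probabilistic pushdown automaton that empties its stack with probability one, and give its transitions distinct names. The sequence of names in a computation is generated by an LPA, because each name determines a stack operation and the next state.

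Throughout Sections 3 and 4.1–4.4, $M$ is a target of width at most $r$, and $P$ is its distribution. A prefix is *possible* if it has positive probability under $P$. We fix a horizon $T\ge1$ and put
$$B=n(rT+1).$$

### 3.1. Length equations and types

Let $h(a)=|\gamma(a)|-k(a)$ for $a\in\Sigma$, and extend $h$ to a linear form on $\mathbb Q^\Sigma$. Every sentence $w$ satisfies the *length equation*
$$h(\psi(w))=-|\gamma_0|.$$

Fix a nonempty finite set $R$ of sentences, and let $V$ be the span of the vectors $\psi(w)-\psi(w')$ with $w,w'\in R$. The *offset* of $u\in\Sigma^*$ is the coset
$$[u]=\psi(u)+V\in\mathbb Q^\Sigma/V.$$
The learner can compute offsets. It does not know $h$, but $h$ vanishes on $V$, so $h$ is well defined on offsets. All sentences of $R$ have the same offset $z$. Put
$$\rho=P([w]\ne z).$$

Let $x_t=[w_1\cdots w_t]$. A *type* is a triple $(a,g,b)$ with $a,b\in\Sigma_\#$ and $g\in\mathbb Q^\Sigma/V$. For $s\le t$, define
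$$\tau(s,t)=(w_s,\;x_t-x_s,\;w_t).$$
This depends only on the factor $w_s\cdots w_t$.

A type $f=(a,g,b)$ is *genuine* if $h(g)$ is an integer with $-|\gamma(a)|<h(g)\le0$. In that case let $X$ be the symbol of $\gamma(a)$ in position $|\gamma(a)|+h(g)$, and put $p_f=p(\cdot\mid b,X)$.

The *owner* $o(t)$ is the time at which the top cell of $\sigma_t$ was pushed. The initial cells are pushed at time $0$. We write $f_t=\tau(o(t),t)$.

### 3.2. Basic properties

**Lemma 1.** *The owner $o(t)$ is the largest $s\le t$ for which $\tau(s,t)$ is genuine. Given $w_0\cdots w_t$, the letter $w_{t+1}$ has distribution $p_{f_t}$.*

**Proof.** At time $s$ the machine writes the stack levels $|\sigma_s|-|\gamma(w_s)|+1,\ldots,|\sigma_s|$. Since $h(x_t-x_s)=|\sigma_t|-|\sigma_s|$, the type $\tau(s,t)$ is genuine exactly when level $|\sigma_t|$ is among them. The top cell of $\sigma_t$ is the one most recently written at that level. Its symbol is the $X$ in the definition of $p_{f_t}$. □

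**Lemma 2.** *Whether $o(t)=s$ is determined by the factor $w_s\cdots w_t$. If $v$ is a factor for which this holds, then*
$$P(w_s\cdots w_t=v\mid w_0\cdots w_s=u)$$
*is the same for all possible prefixes $u$ that end with the first letter of $v$.*

**Proof.** The equality $o(t)=s$ says that a cell pushed at time $s$ survives until time $t$ and is then on top. In that case, the machine neither sees nor removes an older cell in the meantime. Both the event and the probability of the factor can therefore be computed by starting with the stack $\gamma(w_s)$ alone. □

There may be exponentially many types. The next lemma shows that, once a prefix is fixed, few of them matter.

**Lemma 3.** *One can call certain possible prefixes* regular*, and assign a set $\Lambda(u)$ of at most $B$ types to each possible prefix $u=w_0\cdots w_s$ with $s<T$, so that:*

(i) *with probability at least $1-2\rho$, all prefixes of a random sentence are regular;*

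(ii) *if $w_0\cdots w_t$ is regular and $o(t)\le s\le t<T$, then $\tau(s,t)\in\Lambda(w_0\cdots w_s)$.*

**Proof.** Given a prefix, the distribution of the rest of the sentence depends only on the configuration $(b,\sigma)=(w_t,\sigma_t)$. Let $Y$ be the offset of this rest. Choose a value $y=\pi(b,\sigma)$ that maximizes the probability of $y+Y=z$. Call a possible prefix regular if $x_t=\pi(w_t,\sigma_t)$.

Different values of $y$ give disjoint events. After an irregular prefix, the conditional probability of $[w]=z$ is therefore at most $1/2$. Applying this to the first irregular prefix of a sentence proves (i).

If $o(t)\le s\le t$, then $\sigma_t$ is a nonempty initial segment of $\sigma_s$. Let $\Lambda(u)$ consist of the types $(w_s,\pi(b,\sigma)-x_s,b)$, where $(b,\sigma)$ is a reachable configuration and $\sigma$ is such a segment. Since $|\sigma_s|\le 1+r(s+1)\le rT+1$, there are at most $B$ of them. This proves (ii). □

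### 3.3. Type automata

Let $C$ be a finite set of types, called the *candidates*, and let $K\subseteq C$ be a set of *closing* types. These define a parser that reads a string from left to right and keeps an increasing list of times, initially empty.

At time $t$ the parser appends $t$ to the list. It then *examines* the last entry $s$ of the list as follows.

1. If $\tau(s,t)\notin C$, it *fails* and stops.
2. If $\tau(s,t)\in K$, it removes $s$ and examines the new last entry. If the list is empty, it fails.
3. If $\tau(s,t)\in C\setminus K$, it *selects* the type $e_t=\tau(s,t)$ and goes on to time $t+1$.

From the time of a failure onward, $e_t$ is undefined and every statement $e_t=e$ is false.

Suppose that a distribution $q(\cdot\mid e)$ on $\Sigma_\#$ is given for each $e\in C\setminus K$. The *type automaton* $H(C,K,q)$ runs the parser on its own output and draws $w_{t+1}$ from $q(\cdot\mid e_t)$. It ends when it draws $\#$.

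This is a probabilistic deterministic pushdown automaton, with $C$ as both its state set and its stack alphabet. To see this, define
$$(a,g,b)\cdot(a',g',b')=(a,\;g+[a']+g',\;b').$$
The automaton starts in state $(\#,0,\#)$. In a state $e\notin K$ it emits a letter $c$ and, unless $c=\#$, pushes $e$ and moves to $(c,0,c)$. In a state $f\in K$ it silently pops some $e$ and moves to $e\cdot f$. It fails if it leaves $C$ or cannot pop. In particular, the probability of any prefix or sentence can be computed in polynomial time.

We call $K$ *sound* if it contains no genuine type.

**Lemma 4.** *Let $K$ be sound, and run the parser on a possible prefix. At time $t$ it examines only entries $s\ge o(t)$, and it removes only entries $s>o(t)$. If $e_t$ is genuine, then $e_t=f_t$.*

**Proof.** We use induction on $t$. Put $s_0=o(t)$. At each time $t'$ with $s_0\le t'<t$, a cell pushed at time $s_0$ is in the stack, so $o(t')\ge s_0$. By induction, $s_0$ has not been removed before time $t$.

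At time $t$ the entries are examined in decreasing order. The entry $s_0$ cannot be removed, because $\tau(s_0,t)$ is genuine. This proves the first assertion. If a genuine type $\tau(s,t)$ is selected, then $s\ge o(t)$, and Lemma 1 gives $s=o(t)$. □

## 4. Learning local pushdown automata from positive data

### 4.1. Testing the selected types

In this subsection and the next, $C$, $K$ and $q$ are fixed and $K$ is sound. Run the parser on a random sentence of $M$. For $e\in C\setminus K$, $c\in\Sigma_\#$, $s<T$ and *any* type $f$, define the counts
$$N(e,c)=\sum_{t<T}\mathbf 1[e_t=e,\ w_{t+1}=c],$$
$$N(e,c;s,f)=\sum_{s\le t<T}\mathbf 1[e_t=e,\ w_{t+1}=c,\ \tau(s,t)=f].$$
Let $N(e)$ and $N(e;s,f)$ be their sums over $c$. The *test values* are
$$Z(e,c;s,f)=\mathbb E N(e,c;s,f)-q(c\mid e)\,\mathbb E N(e;s,f).$$
They measure whether $\tau(s,t)$ tells us something about the next letter that $e_t$ has missed.

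**Lemma 5.** *If $e$ is genuine, then for all $c,s,f$,*
$$|Z(e,c;s,f)|\le|\mathbb E N(e,c)-q(c\mid e)\,\mathbb E N(e)|.$$

**Proof.** By Lemmas 1 and 4, the next letter has distribution $p_e$ after every prefix with $e_t=e$. The two sides are therefore $|p_e(c)-q(c\mid e)|$ multiplied by $\mathbb E N(e;s,f)$ and by $\mathbb E N(e)$, respectively. Finally, $N(e;s,f)\le N(e)$. □

We need a converse, saying that small test values force accurate predictions. The difficulty is that a genuine $\tau(s,t)$ does not imply $s=o(t)$. The same stack level may have been rewritten many times since time $s$, and the contributions of these stale occurrences might cancel those of the owner. The next lemma rules out such cancellation.

**Lemma 6.** *Fix $e\in C\setminus K$ and $c\in\Sigma_\#$. Suppose that $|Z(e,c;s,f)|\le\zeta$ for all $s$ and $f$. Then, for every genuine type $f$,*
$$|p_f(c)-q(c\mid e)|\cdot\mathbb E\sum_{t<T}\mathbf 1[e_t=e,\ f_t=f]\;\le\;\sqrt{2\zeta nT^3}.$$

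**Proof.** All times in this proof are less than $T$, and all sums have finitely many nonzero terms. Put
$$U_t=\mathbf 1[e_t=e]\,\bigl(\mathbf 1[w_{t+1}=c]-q(c\mid e)\bigr).$$
Then
$$Z(e,c;s,f)=\mathbb E\sum_{t\ge s}\mathbf 1[\tau(s,t)=f]\,U_t.$$

Let $A_s$ be the event that $s$ is a time of the sentence and that the parser has not failed before time $s$. For a type $f$ with first letter $a$, put $\mu(s,f)=P(A_s,\ w_s=a)$ and
$$F(s,f)=\mathbb E\Bigl[\sum_{t\ge s}\mathbf 1[o(t)=s,\ \tau(s,t)=f]\,U_t\ \Big|\ w_0\cdots w_s=u\Bigr].$$
Here $u$ is any possible prefix in $A_s$ that ends with $a$. If there is none, put $F(s,f)=0$.

We first check that the choice of $u$ is immaterial. If $o(t)=s$, then by Lemma 4 the parser examines no entry smaller than $s$ from time $s$ to time $t$. Whether $e_t=e$ is thus decided by $w_s\cdots w_t$. By Lemma 2, the conditional expectation
$$L(s,f)=\mathbb E\Bigl[\sum_{t\ge s}\mathbf 1[o(t)=s,\ \tau(s,t)=f,\ e_t=e]\ \Big|\ w_0\cdots w_s=u\Bigr]$$
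does not depend on $u$. By Lemma 1, $F(s,f)=0$ if $f$ is not genuine, and otherwise
$$F(s,f)=\bigl(p_f(c)-q(c\mid e)\bigr)L(s,f). \tag{1}$$
For fixed $s$ and $a$, the numbers $L(s,f)$ sum to at most $T$. Hence
$$\sum_{s,f}|F(s,f)|\le nT^2. \tag{2}$$

We now combine the tests, using the numbers $F(s,f)$ themselves as weights. For a pair $\xi=(y,b)$ consisting of an offset and a letter, define the random variable
$$G_s(\xi)=\mathbf 1[A_s]\,F\bigl(s,(w_s,\,y-x_s,\,b)\bigr).$$
It is determined by the run up to time $s$. Write $\xi_t=(x_t,w_t)$. If $U_t\ne0$, then $A_s$ holds for all $s\le t$. Moreover, $F(s,\tau(s,t))=0$ for $s>o(t)$, by Lemma 1. Therefore
$$
\begin{aligned}
\sum_{s,f}F(s,f)\,Z(e,c;s,f)
&=\mathbb E\sum_t\ \sum_{s\le o(t)}G_s(\xi_t)\,U_t\\
&=\sum_{s'}\sum_\xi\mathbb E\Bigl[\Bigl(\sum_{s\le s'}G_s(\xi)\Bigr)\sum_{t\ge s'}\mathbf 1[o(t)=s',\ \xi_t=\xi]\,U_t\Bigr].
\end{aligned}
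$$

Condition on the run up to time $s'$. The first factor is then fixed. The second factor has conditional expectation $G_{s'}(\xi)$, by the definition of $F$. The whole expression thus equals
$$\mathbb E\sum_\xi\sum_{s\le s'}G_s(\xi)G_{s'}(\xi)
=\frac12\,\mathbb E\sum_\xi\Bigl(\sum_sG_s(\xi)\Bigr)^2+\frac12\,\mathbb E\sum_\xi\sum_sG_s(\xi)^2.$$

The first term on the right is nonnegative. The map $(y,b)\mapsto(w_s,y-x_s,b)$ is a bijection onto the types with first letter $w_s$. So the second term is $\frac12\sum_{s,f}\mu(s,f)F(s,f)^2$. Together with (2), this gives
$$\sum_{s,f}\mu(s,f)F(s,f)^2\le2\zeta nT^2.$$

By (1), the quantity in the statement of the lemma is $\sum_s\mu(s,f)|F(s,f)|$. Since $\sum_s\mu(s,f)\le T$, the Cauchy–Schwarz inequality completes the proof. □

### 4.2. From the tests to the distribution

The *frequency* of a type $f$ is the probability under $P$ that $\tau(s,t)=f$ for some $s\le t<T$. In this subsection we assume that:

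- every type outside $C$ has frequency at most $\theta$;
- every test value has absolute value at most $\zeta$.

Put
$$\omega=2\rho+nTB\theta,\qquad \alpha=\tfrac12\,n|C|^2\sqrt{2\zeta nT^3}.$$

Let $H=H(C,K,q)$. Consider the following truncated experiment. For $t=0,\ldots,T-1$, the parser handles time $t$, and then $w_{t+1}$ is drawn. The experiment stops early if the parser fails or if $\#$ is drawn. Its outcome is the string produced, together with a record of whether the parser failed. Let $P'$ and $H'$ be the distributions of the outcome when the letters are drawn by $M$ and by $H$, respectively. Put $D=d(P',H')$.

**Lemma 7.** $D\le\omega+\alpha$.

**Proof.** We first show that
$$P(f_t\notin C\text{ for some }t<T)\le\omega. \tag{3}$$
Given a possible prefix $u=w_0\cdots w_s$ ending with $a$, consider the probability that $o(t)=s$ and $f_t=f$ for some $t<T$. By Lemma 2, it is a number $\nu_{s,a}(f)$ that does not otherwise depend on $u$. For $f\notin C$ we have $P(w_s=a)\,\nu_{s,a}(f)\le\theta$.

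By Lemma 3, the probability in (3) is at most
$$2\rho+\sum_{s<T}\ \sum_a\ \sum_{u}P(u)\sum_{f\in\Lambda(u)\setminus C}\nu_{s,a}(f),$$
where $u$ ranges over the possible prefixes $w_0\cdots w_s$ with $w_s=a$. Each pair $(s,a)$ contributes at most $B\theta$. This proves (3).

Now couple the two experiments letter by letter, using an optimal coupling for as long as they agree. After a common prefix on which the parser has not failed, the next letters differ with probability
$$\tfrac12\sum_c|p_{f_t}(c)-q(c\mid e_t)|.$$
By (3), the first disagreement occurs at a time with $f_t\notin C$ with probability at most $\omega$. For the remaining times, sum the bound of Lemma 6 over $c$, over $e\in C\setminus K$ and over the genuine $f\in C$, and divide by two. The result is at most $\alpha$. □

The parser may also fail on a type that is not genuine, and the number of such types is large. To bound these failures, we use the independence built into $H$.

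**Lemma 8.** *Under $P'$, the parser fails with probability at most $\omega+2D$.*

**Proof.** Let $\mathcal F$ be the set of outcomes in which the parser fails at the end of a regular prefix $w_0\cdots w_t$. By Lemma 3(i),
$$P'(\text{failure})\le2\rho+P'(\mathcal F)\le2\rho+D+H'(\mathcal F).$$
In an outcome of $\mathcal F$, Lemma 4 shows that the parser fails while examining some $s\ge o(t)$. By Lemma 3(ii), the offending type lies in $\Lambda(w_0\cdots w_s)\setminus C$.

As long as $s$ remains in its list, $H$ uses only the letters from $w_s$ onward. Suppose that $H$ has produced a prefix $w_0\cdots w_s$ ending with $a$. The probability that it then fails before time $T$, while examining $s$ and on the type $f$, is therefore a number $\nu'_{s,a}(f)$ that does not otherwise depend on the prefix.

Choose a set $\Lambda_{s,a}$ of at most $B$ types outside $C$, all with first letter $a$, that maximizes the sum of $\nu'_{s,a}$. Let $\mathcal G$ be the set of outcomes in which, for some $s$ and $a$, the parser fails while examining $s$ on a type in $\Lambda_{s,a}$. Then
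$$H'(\mathcal F)\le\sum_{s,a}H'(w_s=a)\sum_{f\in\Lambda_{s,a}}\nu'_{s,a}(f)=H'(\mathcal G).$$
The event $\mathcal G$ involves at most $nTB$ types, each of frequency at most $\theta$. Hence
$$H'(\mathcal G)\le P'(\mathcal G)+D\le nTB\theta+D.$$
Combining the three inequalities proves the lemma. □

**Corollary 9.** $d(P,H)\le P(|w|\ge T)+4\omega+3\alpha$.

**Proof.** Let $w$ be a sentence with $|w|<T$. Then $H'(w)=H(w)$. Also $P'(w)=P(w)$, unless the parser fails on $w$. Consequently
$$d(P,H)\le P(|w|\ge T)+P'(\text{failure})+D.$$
Now apply Lemmas 7 and 8. □

### 4.3. Learning algorithm: LA

The algorithm is given in Fig. 1. A hat denotes an average over the current sample.

> **Input:** $\Sigma$, $r$, $T$, $\varepsilon$, $\delta$, and a source of sentences of $M$.
>
> **Output:** a type automaton.
>
> **Step 1.** Draw a sample $R$ of $m_0=\lceil72n/(\varepsilon\delta)\rceil$ sentences, and compute $V$.
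>
> **Step 2.** Put $\theta=\varepsilon/(12nTB)$. Draw $m_1=\lceil\theta^{-1}\ln(3T^2/(\theta\delta))\rceil$ new sentences. Let $C$ be the set of all their types $\tau(s,t)$ with $s\le t<T$.
>
> **Step 3.** Put $K=\emptyset$, $\eta=\varepsilon^2/(243\,n^3T^3|C|^4)$ and $m_2=\lceil12(|C|+1)T^3/(\eta^2\delta)\rceil$. Repeat the following round.
>
> (a) Draw $m_2$ new sentences, and run the parser for $(C,K)$ on them.
>
> (b) Put $q(c\mid e)=\hat N(e,c)/\hat N(e)$. If $\hat N(e)=0$, let $q(\cdot\mid e)$ be uniform.
>
> (c) Put $\hat Z(e,c;s,f)=\hat N(e,c;s,f)-q(c\mid e)\hat N(e;s,f)$. Call $e$ *refuted* if $|\hat Z(e,c;s,f)|>4\eta$ for some $c,s,f$.
>
> (d) If no type is refuted, output $H(C,K,q)$ and halt. Otherwise add all refuted types to $K$.

Fig. 1. The learning algorithm LA.

Every round but the last enlarges $K$, so there are at most $|C|+1$ rounds.

**Lemma 10.** *With probability at least $1-\delta$, the output $H$ of LA satisfies $d(P,H)\le\varepsilon+P(|w|\ge T)$.*

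**Proof.** *Step 1.* Among $m_0+1$ vectors in $\mathbb Q^\Sigma$, those that lie outside the affine hull of the others are affinely independent. There are thus at most $n$ of them. By symmetry, $\mathbb E\rho\le n/(m_0+1)$. By Markov's inequality, $\rho\le\varepsilon/24$ except with probability $\delta/3$.

*Step 2.* The frequencies of all types sum to at most $T^2$, so at most $T^2/\theta$ types have frequency greater than $\theta$. The probability that $C$ misses one of them is at most $(T^2/\theta)\exp(-\theta m_1)\le\delta/3$.

*Step 3.* Call a round *accurate* if every average $\hat N$, of each of the four kinds, is within $\eta$ of its expectation. For a single sentence, each count is at most $T$, and all the counts together sum to at most $4T^2$. Their variances therefore sum to at most $4T^3$. By Chebyshev's inequality, a round is inaccurate with probability at most $4T^3/(m_2\eta^2)$, whatever happened before it. So all rounds are accurate except with probability $\delta/3$.

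Assume that none of these three exceptions occurs. In every round we then have $|\hat Z-Z|\le2\eta$.

We claim that $K$ remains sound. Suppose that it is sound at the start of a round, and let $e$ be genuine. Since $\hat N(e,c)=q(c\mid e)\hat N(e)$, Lemma 5 gives $|Z(e,c;s,f)|\le2\eta$. Hence $|\hat Z(e,c;s,f)|\le4\eta$, and $e$ is not refuted.

In the last round, all test values satisfy $|Z|\le6\eta$. We may therefore apply Corollary 9 with $\zeta=6\eta$. Our parameters give $\omega\le\varepsilon/6$ and $\alpha=\varepsilon/9$, so $4\omega+3\alpha\le\varepsilon$. □

### 4.4. Time complexity analysis

We have $|C|\le m_1T^2$. Thus $m_0$, $m_1$, $m_2$ and the number of rounds are polynomial in $n$, $r$, $T$, $1/\varepsilon$ and $1/\delta$.

Gaussian elimination gives, in polynomial time, a basis of the linear forms that vanish on $V$. We represent an offset by its values under these forms, so that types can be computed and compared exactly. Steps 2 and 3 use only the first $T$ letters of each sentence. In each round, $\hat Z(e,c;s,f)$ is zero unless the triple $(e,s,f)$ occurs in the sample. At most $nm_2T^2$ tests have to be evaluated.

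Together with Lemma 10, this proves the main result.

**Theorem 11.** *For every LPA of width at most $r$, the algorithm LA outputs a probabilistic deterministic pushdown automaton $H$ such that, with probability at least $1-\delta$,*
$$d(P,H)\le\varepsilon+P(|w|\ge T).$$
*The number of examples is polynomial in $|\Sigma|$, $r$, $T$, $1/\varepsilon$ and $1/\delta$. The time is polynomial in these quantities and the total length of the examples.*

*In particular, the class of local pushdown automata is polynomial-time learnable from positive data.*

For the last assertion, let $\ell$ bound the expected sentence length. Run LA with accuracy $\varepsilon/2$ and $T=\lceil2\ell/\varepsilon\rceil$, and use Markov's inequality.

From Example 1 we obtain the following.

**Corollary 12.** *The following distributions are polynomial-time learnable from positive data, over unbounded alphabets:*

(i) *those of probabilistic very simple grammars and right-unique simple grammars;*

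(ii) *those of the transition sequences of probabilistic pushdown automata that empty their stacks with probability one, under any unknown one-to-one naming of the transitions.*

The restriction to a single letter of context is inessential.

**Corollary 13.** *Let the learner be given a deterministic finite automaton with state set $Q$, and let $s_t$ be its state after reading $w_1\cdots w_t$. Allow the stack operation at time $t$ to depend on $(s_{t-1},w_t)$, and the distribution of $w_{t+1}$ to depend on $s_t$ and the top symbol. Then Theorem 11 holds with $|Q||\Sigma|$ in place of $|\Sigma|$.*

*In particular, both may depend on the last $j$ letters, at a cost polynomial in $(|\Sigma|+1)^j$.*

**Proof.** Replace each letter $w_t$ by the pair $(s_{t-1},w_t)$. This recoding is injective, and the recoded sentences are generated by an LPA. Apply LA to them. Then run the output together with the finite automaton, failing on inconsistent pairs and printing only the second components. This does not increase the distance to the target. □

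### 4.5. Limits of the result

The output of LA need not be local, and it need not parse sentences as the target does. Some freedom of this kind is necessary.

**Theorem 14.** *Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time learner for LPAs of width at most three can always output an LPA of width at most three.*

**Proof.** Given a graph without isolated vertices, let $P$ be uniform on the three-letter sentences
$$z_i\,a_v\,c_{i,v}\quad(i\in\{0,1\},\ v\text{ a vertex}),\qquad a_v\,b_e\,c_v\quad(v\text{ an end of the edge }e).$$
Let $m$ be their number.

Suppose that $\chi$ is a proper colouring with colours $0,1,2$. Take $\gamma_0=X_2X_1X_0$. Let $z_i$ push $Y_iY_iY_i$, let $a_v$ pop $\chi(v)$ symbols, and let $b_e$ do nothing. Let $c_{i,v}$ pop $6-\chi(v)$ symbols, and let $c_v$ pop $3-\chi(v)$. After $z_ia_v$, the top symbol reveals $i$. After $a_vb_e$, it reveals $\chi(v)$, which together with $e$ determines $v$. So $P$ is generated by an LPA of width three.

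Conversely, consider an LPA of width at most three, with operations $k'$ and $\gamma'$, that is within distance $1/(4m)$ of $P$. Given the first two letters of a sentence of $P$, it produces the third with probability at least $3/5$. We draw three conclusions.

- The prefixes $z_0a_v$ and $z_1a_v$ have different continuations. Hence $\gamma'(a_v)=\lambda$.
- The run continues after the initial letter $a_v$. Hence $k'(a_v)\in\{0,1,2\}$.
- For $e=\{u,v\}$, the prefixes $a_ub_e$ and $a_vb_e$ have different continuations. Hence $k'(a_u)\ne k'(a_v)$.

Thus $v\mapsto k'(a_v)$ is a proper colouring. We can sample $P$, run the learner for its time bound, and check the resulting colouring. This puts 3-colourability in RP. □

The *noisy parity assumption* states that no polynomial-time algorithm finds an unknown $v\in\{0,1\}^m$ with high probability from independent pairs $(x,y)$. Here $x\in\{0,1\}^m$ is uniform, and $y$ is $\sum_iv_ix_i \bmod 2$, flipped independently with probability $1/4$. Under this assumption, dropping locality makes even finite automata hard to learn [8]. The other two features of the model are needed as well.

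**Theorem 15.** *Under the noisy parity assumption, neither of the following classes is polynomial-time learnable from positive data by hypotheses whose prefix probabilities are computable in polynomial time:*

(i) *local automata that may stop with a nonempty stack;*

(ii) *local automata with two stacks, both of which must be emptied, where the next letter depends on the last letter and both top symbols.*

**Proof.** Start with $\gamma_0=X_m\cdots X_1X_0$. Emit the letters $(1,x_1),\ldots,(m,x_m)$ with uniform bits $x_i$, where the letter $(i,x_i)$ pops $v_ix_i$ symbols. The top is now $X_j$ with $j=\sum_iv_ix_i$, so the machine can emit the noisy label $y$. For (i), it then stops.

For (ii), each letter $(i,x_i)$ also pushes its own name on the second stack. After the label, the machine empties that stack. On seeing $(i,x_i)$, it emits a new letter $(i,x_i)'$, which pops this name and pushes $v_ix_i$ dummy symbols on the first stack. A final letter pops the $m+1$ symbols of the first stack.

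In both cases the sentence can be written down from $(x,y)$ without knowing $v$. Learn its distribution within distance $1/20$, and let $g(x)$ be the label that the hypothesis considers more likely after $x$. Each $x$ on which $g$ differs from the true parity contributes at least $2^{-m}/4$ to the distance. So $g$ is wrong on at most one fifth of all $x$.

Let $x'$ be $x$ with its $i$th bit flipped. For uniform $x$, we have $g(x)\oplus g(x')=v_i$ with probability at least $3/5$. Majority votes now recover $v$. □

The automaton in (i) becomes an LPA if we let it go on to empty its stack, one symbol at a time. The distribution of its first $m+1$ letters is then hard to learn from those letters alone, but easy to learn from whole sentences. This explains why Step 1 of LA reads its examples to the end.

## 5. An example run

**Example 2.** Start with $S$ on top of $D$, and use the rules
$$S\to aSDA\mid bSDB\mid c,\qquad D\to d,\qquad A\to\bar a,\qquad B\to\bar b.$$
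The three rules for $S$ are equally likely. Typical sentences are $cd$, $acd\bar ad$ and $abcd\bar bd\bar ad$. For clarity, we take $T$ large, include all occurring types in $C$, and use exact expectations with threshold zero.

Step 1 gives the relations $[a\bar ad]=[b\bar bd]=0$. Every string derived from $S$ therefore has offset $[c]$.

(1) At first $K=\emptyset$, and the parser always selects $(w_t,0,w_t)$. The conjecture is a Markov chain. The letter after $d$ can be $\bar a$, $\bar b$ or $\#$, but it is always $\bar a$ when $\tau(1,t)=(a,[cd],d)$. This test refutes $(d,0,d)$, and no other type is refuted.

(2) After $d$, the parser now goes back one letter. It selects $(c,[d],d)$, $(\bar a,[d],d)$ or $(\bar b,[d],d)$. The same test refutes all three.

(3) After $cd$, the parser reaches the owner. After $\bar ad$ or $\bar bd$, it stops too early, at the innermost opening letter. The types $(a,[cd\bar ad],d)$ and $(b,[cd\bar bd],d)$ are refuted, along with some longer types that will not be examined again.

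(4) After every $d$, the parser now selects $(a,[cd],d)$, $(b,[cd],d)$ or $(\#,[cd],d)$. These types are genuine, and they predict $\bar a$, $\bar b$ and $\#$, respectively. All test values vanish, and LA halts with the correct distribution.

The types $(c,0,c)$, $(\bar a,0,\bar a)$ and $(\bar b,0,\bar b)$ survive, although they are not genuine. The output attaches each $d$ to the letter just before it, whereas the target attaches it to an opening letter or to the start. The sentences cannot distinguish these two analyses.

## 6. Discussion

### 6.1. Related works

The closest earlier results are those of Yokomori [14] and Yoshinaka [15], and the length equations are taken from [14]. Yoshinaka [16] gives further positive and negative results on very simple grammars, including an efficient learner whose conjectures need not be consistent. These papers treat exact identification, for pushdown automata with one state. Probabilistic versions of simple grammars are studied in [13].

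Clark and Thollard [5] learn probabilistic deterministic finite automata. Clark [3] and Shibata and Yoshinaka [12] learn classes of probabilistic context-free grammars. Their bounds depend on distributional parameters that have no counterpart in Theorem 11. Clark and Fijalkow [4] give consistent estimators for anchored grammars. Refining a model until next-letter statistics reveal nothing more is familiar from the learning of probabilistic suffix automata [11], where the relevant context is a visible suffix. Here it is a hidden earlier time, and Lemma 6 is what makes testing sufficient.

Stack behaviour governed by the input letter is the idea behind visibly pushdown automata [1]. The passive learner of Muškardin and Burgstaller [9] is told which letters push and which pop. V-Star [7] infers this information by asking queries. Identification from computational traces has recently been studied from an information-theoretic viewpoint; see [2] and the references there. We know of no earlier polynomial-time learner for local automata, even in the special case of Corollary 12(ii).

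The symmetry argument for Step 1 in Lemma 10 is standard. The colouring reduction follows the pattern of Pitt and Valiant [10], and the parity construction adapts that of Kearns et al. [8].

### 6.2. Conclusions

A Markov model remains learnable in polynomial time when it is given a hidden stack driven by its letters. Positive examples suffice, and no separation between the conditional distributions is needed. The length equations supply enough information for this, although finding local stack operations of the right width is NP-hard.

The polynomial bounds above have high degree, and we have not tried to optimize them. Two further questions remain. Can the next letter be allowed to depend on the top two stack symbols? And can the windows in Corollary 13 be replaced by an unknown suffix tree, at a cost polynomial in the size of that tree?

## References

[1] R. Alur, P. Madhusudan, Adding nesting structure to words, J. ACM 56 (3) (2009), Article 16.

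[2] M. Charikar, J. Kleinberg, C. Pabbaraju, Language identification with succinct machine-independent traces, arXiv:2607.12443, 2026.

[3] A. Clark, PAC-learning unambiguous NTS languages, Proc. ICGI 2006, Lecture Notes in Artificial Intelligence, Vol. 4201, Springer, 2006, pp. 59–71.

[4] A. Clark, N. Fijalkow, Consistent unsupervised estimators for anchored PCFGs, Trans. Assoc. Comput. Linguist. 8 (2020) 409–422.

[5] A. Clark, F. Thollard, PAC-learnability of probabilistic deterministic finite state automata, J. Mach. Learn. Res. 5 (2004) 473–497.

[6] P. García, E. Vidal, Inference of k-testable languages in the strict sense and application to syntactic pattern recognition, IEEE Trans. Pattern Anal. Mach. Intell. 12 (1990) 920–925.

[7] X. Jia, G. Tan, V-Star: Learning visibly pushdown grammars from program inputs, arXiv:2404.04201, 2024.

[8] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R.E. Schapire, L. Sellie, On the learnability of discrete distributions, Proc. 26th ACM Symp. on Theory of Computing, 1994, pp. 273–282.

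[9] E. Muškardin, T. Burgstaller, Passive model learning of visibly deterministic context-free grammars, arXiv:2508.16305, 2025.

[10] L. Pitt, L.G. Valiant, Computational limitations on learning from examples, J. ACM 35 (1988) 965–984.

[11] D. Ron, Y. Singer, N. Tishby, The power of amnesia: Learning probabilistic automata with variable memory length, Mach. Learning 25 (1996) 117–149.

[12] C. Shibata, R. Yoshinaka, Probabilistic learnability of context-free grammars with basic distributional properties from positive examples, Theoret. Comput. Sci. 620 (2016) 46–72.

[13] T. Shibata, R. Yoshinaka, T. Chikayama, Probabilistic generalization of simple grammars and its application to reinforcement learning, Proc. ALT 2006, Lecture Notes in Artificial Intelligence, Vol. 4264, Springer, 2006.

[14] T. Yokomori, Polynomial-time identification of very simple grammars from positive data, Theoret. Comput. Sci. 298 (2003) 179–206.

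[15] R. Yoshinaka, Polynomial-time identification of an extension of very simple grammars from positive data, Proc. ICGI 2006, Lecture Notes in Artificial Intelligence, Vol. 4201, Springer, 2006, pp. 45–58.

[16] R. Yoshinaka, Learning efficiency of very simple grammars from positive data, Theoret. Comput. Sci. 410 (2009) 1807–1825.
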